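\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm}

\title{The Price of Depth in Online Learning\\ via Infinite Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\Pa}{\mathcal P}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

\begin{abstract}
Norm-bounded neural networks can be learned from independent examples at a rate that depends only mildly on their depth. When an adversary chooses the examples, the known regret bound loses a polylogarithmic factor in every layer. We show that such a loss is unavoidable for ReLU networks with $\ell_1$-bounded neurons, and we determine its exponent. For a fixed number $k$ of hidden layers, and input dimension $d$ equal to any fixed positive power of the horizon $T$, the minimax regret is $\sqrt{T\log d}\,(\log T)^{k/2+o(1)}$. At logarithmic depth it can be polynomially larger than $\sqrt T$. Under Frobenius norm bounds, in contrast, the regret is $O(\sqrt T\log^6T)$ at every depth, width and dimension. Our constructions use layers whose neurons are indexed by Gaussian vectors.
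\end{abstract}

\section{Introduction}

The capacity of a large neural network is often better described by the size of its weights than by their number. Consider networks with $d$ inputs and $k$ hidden layers, in which the incoming weights of each neuron have $\ell_1$ norm at most one. Their Rademacher complexity, taken as a sum over $T$ examples, is $O(\sqrt{T(k+\log d)})$ at any width \cite{GRS18}. Thus depth is cheap when the examples are independent. We ask whether it stays cheap in online learning, where each example may depend on the previous ones.

The benchmark for this question is due to Rakhlin, Sridharan and Tewari \cite{RST15a}. They bound the regret against these networks by $\sqrt{T\log d}$ times a factor of order $\log^{3/2}T$ for each layer. The factor comes from their sequential contraction inequality \cite{RST15a,RST15b}. The classical contraction inequality has no such factor, and they left open whether it is needed. It was later removed under an additional growth condition on the class \cite{BDR21}. To our knowledge it has remained open whether the exponential dependence on depth is real, and whether norm bounds can give regret of order nearly $\sqrt T$ for networks of every size.

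We answer both questions positively for the ReLU activation. For $\ell_1$-bounded networks of fixed depth and large input dimension, we prove that the minimax regret is
$$\sqrt{T\log d}\;(\log T)^{k/2+o(1)}.$$
At depth of order $\log T$ we obtain classes whose regret exceeds $T^{0.503}$, although their Rademacher complexity is $O(\sqrt T\log T)$. When instead the product of the Frobenius norms is at most one, a single learner has regret $O(\sqrt T\log^6T)$ against all depths and widths, and a factor $\sqrt{\log T}$ is necessary. Our constructions resemble the deep infinite network of Hazan and Jaakkola \cite{HJ15}, in which a layer is a probability measure over functions.

We first recall the online model and the kernels of infinite layers. We then stack such layers to prove the lower bound. Next we construct a regularizer on measures over deep neurons, which gives the nearly matching upper bound. Last, we treat Frobenius norms by aggregating networks whose neurons are drawn from Gaussian processes.

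\section{Background}

In round $t=1,\dots,T$ a learner receives $x_t$, predicts a real number $\hat y_t$, and then observes $y_t\in[-1,1]$. Its regret against a class $F$ of $[-1,1]$-valued functions is
$$\sum_t|\hat y_t-y_t|-\inf_{f\in F}\sum_t|f(x_t)-y_t|.$$
The minimax regret $\Reg_T(F)$ is the best bound that a learner can guarantee on all sequences. Throughout, $T\ge16$, $\sigma(z)=\max(z,0)$ and $\sign(0)=1$. The letter $C$ denotes absolute constants, and $\|\cdot\|$ is the Euclidean norm. For a random vector $Y$ we write $\|Y\|_{L^p}=(E\|Y\|^p)^{1/p}$.

With $\alpha_t=\sign(\hat y_t-y_t)$, convexity gives
\begin{equation}\label{eq:lin}
|\hat y_t-y_t|-|f(x_t)-y_t|\le\alpha_t(\hat y_t-f(x_t)).
\end{equation}
Our upper bounds use only (\ref{eq:lin}) and $|\alpha_t|\le1$, so they hold for every convex $1$-Lipschitz loss.

The $\ell_1$-bounded networks are functions on $[-1,1]^d$, defined by finite sums:
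$$\N_0(d)=\{\ip{w,\cdot}:\|w\|_1\le1\},\qquad
\N_{k+1}(d)=\Big\{\sum_ia_i\,\sigma\circ f_i:\ f_i\in\N_k(d),\ \sum_i|a_i|\le1\Big\}.$$
Each of these classes is convex, symmetric and $[-1,1]$-valued.

The sequential Rademacher complexity is $\Rad_T(F)=\sup E\sup_{f\in F}\sum_ty_tf(x_t)$. Here the $y_t$ are independent uniform signs, and the outer supremum is over rules that choose $x_t$ from $y_1,\dots,y_{t-1}$. On such labels every learner, even a randomized one, has expected loss at least one per round, while $f$ has loss $1-y_tf(x_t)$. Hence $\Reg_T(F)\ge\Rad_T(F)$.

We bound $\Rad_T$ from below with the standard block adversary. Let $n\le T/2$. Suppose there are functions $f_b\in F$ for $b\in\{\pm1\}^n$, inputs $x_i(b_{<i})$ that depend only on $b_1,\dots,b_{i-1}$, and constants $o_i$ and $\delta_i>0$, such that
$$b_i\big(f_b(x_i(b_{<i}))-o_i\big)\ge\delta_i/2\qquad\text{for all }b,i.$$
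Then
\begin{equation}\label{eq:block}
\Rad_T(F)\ge\tfrac14\sqrt{TV},\qquad V=\sum_i\delta_i^2.
\end{equation}
Indeed, present $x_i(b_{<i})$ for $T_i=\lceil T\delta_i^2/(2V)\rceil$ rounds, let $S_i$ be the sum of their labels, and set $b_i=\sign(S_i)$. This takes at most $T/2+n\le T$ rounds. The offsets $o_i$ and any remaining rounds contribute zero in expectation. Block $i$ contributes at least $\frac12\delta_iE|S_i|$, and Khintchine's inequality gives $E|S_i|\ge\sqrt{T_i/2}\ge\frac12\delta_i\sqrt{T/V}$.

In the networks of \cite{HJ15}, a deep neuron is a function $u$ on the previous layer, drawn from a Gaussian process. Its linear responses to two feature vectors are jointly Gaussian. The average over the layer of a product of two activations is therefore a bivariate Gaussian integral, which they call a stochastic kernel. For the sign activation, unit vectors $w,a\in\mathbb R^N$ and $u\sim N(0,I)$, this integral is classical (cf.\ \cite{Cho09}):
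\begin{equation}\label{eq:kernel}
E_u\big[\sign\ip{u,w}\,\sign\ip{u,a}\big]=\kappa(\ip{w,a}),\qquad\kappa(z)=\tfrac2\pi\arcsin z.
\end{equation}

\section{Stochastic kernels and a lower bound for deep networks}
\label{sec:lower}

An adversary can use the norm of a single neuron many times. It first reveals the relative signs within pairs of weights. Each pair then acts as one larger weight whose sign is still unknown, and the adversary repeats the process.

Formally, let $N=2^J$ and take a complete binary tree with $N$ leaves. Order its $N-1$ internal nodes by increasing height, and give each internal node $v$ a bit $c_v\in\{\pm1\}$. Assign the standard basis vectors of $\mathbb R^N$ to the leaves as their vectors $w_v$. For a node $v$ with children $v',v''$, and for $s\in\{\pm1\}$, define the unit vectors
$$a_v(s)=\frac{w_{v'}+s\,w_{v''}}{\sqrt2},\qquad w_v=a_v(c_v).$$
The vectors $a_v(1)$ and $a_v(-1)$ are orthogonal, and they depend only on bits that precede $c_v$. Let $w(c)$ be the vector at the root. If $v$ has height $j\in\{1,\dots,J\}$, the restriction of $w(c)$ to the leaves below $v$ is $\pm\gamma_vw_v$, where $\gamma_v=2^{(j-J)/2}$. Since there are $2^{J-j}$ nodes of height $j$,
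\begin{equation}\label{eq:tree}
|\ip{w(c),a_v(s)}|=\gamma_v\,1[s=c_v],\qquad\sum_v\gamma_v^2=J.
\end{equation}
This already rules out a general sequential contraction inequality with a constant factor.

\begin{theorem}\label{thm:one}
Let $N=2^J\le T/2$, and let $\mathcal H=\{\ip{w,\cdot}:\|w\|\le1\}$ on the unit ball of $\mathbb R^N$. Then $\Rad_T(\mathcal H)\le\sqrt T$, whereas $\Rad_T(\{|h|:h\in\mathcal H\})\ge\frac14\sqrt{TJ}$.
\end{theorem}
\begin{proof}
The terms $y_tx_t$ are martingale differences, so $E\|\sum_ty_tx_t\|\le\sqrt T$. For the second claim apply (\ref{eq:block}) to the functions $|\ip{w(c),\cdot}|$, with inputs $a_v(1)$, offsets $\gamma_v/2$ and $\delta_v=\gamma_v$.
\end{proof}

The difficulty is to repeat this gain in the next layer. The construction turns one Euclidean vector into many bits, so we need to turn each bit back into a Euclidean vector. An infinite layer does this. We take a separate deep network for every Gaussian sample $u$ and let it store the bit $\sign\ip{u,w}$. By (\ref{eq:kernel}), the average of these networks can respond to $w$ in any direction. Averaging respects the $\ell_1$ constraint.

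We say that $\N_k(d)$ \emph{stores} $n$ bits with gains $\delta_1,\dots,\delta_n\in(0,1]$ and error $\eta$ if there are networks $f_b\in\N_k(d)$ and inputs $x_i(b_{<i},s)\in[-1,1]^d$ such that
$$\big|f_b(x_i(b_{<i},s))-s\,b_i\delta_i\big|\le\eta\qquad\text{for all }b\in\{\pm1\}^n,\ i\le n,\ s\in\{\pm1\}.$$

\begin{theorem}\label{thm:amplify}
Suppose that $\N_k(d)$ stores $n$ bits with gains $\delta_i$ and error $\eta>0$. Let $N=2^J$, and let $K\ge5N/\eta^2$ be an integer. Then $\N_{k+1}(2Kd)$ stores $n(N-1)$ bits with the same error $\eta$ and with gains
$$\delta_{i,v}=\tfrac14\delta_i\,\kappa(\gamma_v)\ge\delta_i\gamma_v/\sqrt{40}.$$
In particular, the sum of the squared gains is multiplied by at least $J/40$.
\end{theorem}
\begin{proof}
There are at most $2^N$ vectors $w(c)$. There are at most $3^N$ vectors $a_v(s)$, since each is a normalized element of $\{-1,0,1\}^N$. We have $2\cdot6^Ne^{-K\eta^2/2}<1$. By Hoeffding's inequality there are therefore $u_1,\dots,u_K$ whose empirical average approximates (\ref{eq:kernel}) within $\eta$ for all these pairs.

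The new bits are $c=(c^1,\dots,c^n)$, where $c^i$ labels the internal nodes of the tree. They are ordered first by $i$ and then by the node. For $m\le K$ define $b^m\in\{\pm1\}^n$ by $b^m_i=\sign\ip{u_m,w(c^i)}$. For $X=(x^1,\dots,x^K)\in[-1,1]^{Kd}$ let
$$h_c(X)=\frac1K\sum_{m=1}^Kf_{b^m}(x^m).$$
By convexity $h_c\in\N_k(Kd)$. Given $i$ and a vector $a$ of the form $a_v(s)$, let $X_i(a)$ be the input with blocks $x^m=x_i(b^m_{<i},\sign\ip{u_m,a})$. It depends only on $a$ and on $c^1,\dots,c^{i-1}$. On this input the $m$-th network is within $\eta$ of $\delta_i\sign\ip{u_m,w(c^i)}\sign\ip{u_m,a}$. Hence
\begin{equation}\label{eq:h}
\big|h_c(X_i(a))-\delta_i\,\kappa(\ip{w(c^i),a})\big|\le2\eta.
\end{equation}

Define $f'_c(X,X')=\frac14\big(|h_c(X)|-|h_c(X')|\big)$. Since $|z|=\sigma(z)+\sigma(-z)$, this function belongs to $\N_{k+1}(2Kd)$. To read the bit $c^i_v$ with sign $s$, use the input $\big(X_i(a_v(s)),X_i(a_v(-s))\big)$, where $a_v$ is computed from $c^i$. This input depends only on earlier bits. As $\kappa$ is odd, (\ref{eq:tree}) gives
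$$|\kappa(\ip{w(c^i),a_v(s)})|-|\kappa(\ip{w(c^i),a_v(-s)})|=s\,c^i_v\,\kappa(\gamma_v).$$
By (\ref{eq:h}), the output of $f'_c$ is within $\frac14(2\eta+2\eta)=\eta$ of $s\,c^i_v\delta_{i,v}$. The bounds on the gains follow from $\kappa(\gamma)\ge2\gamma/\pi$, from $4\pi^2<40$ and from (\ref{eq:tree}).
\end{proof}

The conclusion of the theorem has the same form as its hypothesis, so it can be applied at every layer.

\begin{corollary}\label{cor:lower}
Let $k\ge1$ and $J\ge6$ be integers with $2^{2kJ}\le T$ and $2^{8k^2J}\le d\le2^{\sqrt T}$. Then
$$\Reg_T(\N_k(d))\ge\frac18\sqrt{T\log_2d}\,\Big(\frac J{40}\Big)^{k/2}.$$
\end{corollary}
\begin{proof}
Let $n_0=\lfloor\frac12\log_2d\rfloor\ge\frac14\log_2d$. The class $\N_0(2^{n_0})$ stores $n_0$ bits with unit gains and no error. To see this, index the coordinates by $b'\in\{\pm1\}^{n_0}$, let $f_b$ read coordinate $b$, and give $x_i(b_{<i},s)$ the coordinates $s\,b'_i$.

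Apply Theorem \ref{thm:amplify} $k$ times, with $N=2^J$, $\eta=\frac12(40N)^{-k/2}$ and $K=20N(40N)^k$. Since $N\ge64$, we have $2K=(40N)^{k+1}\le N^{4k}$. The number of inputs is thus at most $2^{n_0}N^{4k^2}\le d$, and the number of bits is at most $n_0N^k\le T/2$. Every gain is at least $(40N)^{-k/2}=2\eta$, and the squared gains sum to at least $n_0(J/40)^k$. Now apply (\ref{eq:block}) with $s=1$ and zero offsets.
\end{proof}

For example, take $J=100$, $k=\lfloor(\log_2T)/200\rfloor$ and $d=2^{800k^2}$. Since $(\log_22.5)/400>0.0033$, the regret exceeds $T^{0.503}$ for large $T$. The ordinary Rademacher complexity of the same class is $O(\sqrt T\log T)$ by \cite{GRS18}. In particular, no regret bound of the form $\sqrt T\cdot\mathrm{poly}(k,\log d,\log T)$ holds.

\section{Deep infinite networks, stability and regret}
\label{sec:upper}

We now show that the factor $\sqrt{\log T}$ per layer is tight up to iterated logarithms. An infinite network is linear in the measure that describes its last layer. As in \cite{HJ15}, one may therefore stabilize learning with a strongly convex regularizer on that layer. Our regularizer is built recursively from the regularizer of the layer below. It is convenient to reverse its sign.

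Let $F$ be a convex set of functions. A \emph{potential of height $V$} on $F$ is a map $\Psi:F\to[0,V]$ such that, for all $f,g\in F$ and all $x$,
\begin{equation}\label{eq:pot}
\Psi\Big(\frac{f+g}2\Big)-\frac{\Psi(f)+\Psi(g)}2\ge\Big(\frac{f(x)-g(x)}2\Big)^2.
\end{equation}
This says that $\Psi(f)+f(x)^2$ is midpoint concave in $f$. It is bounded on segments, and hence concave. So every finitely supported random $f\in F$ satisfies
\begin{equation}\label{eq:jensen}
\Psi(Ef)-E\Psi(f)\ge\Var f(x)\qquad\text{for all }x.
\end{equation}

We smooth the ReLU at scale $\eta=2^{-J}$. Let $\rho(z)$ equal $0$ for $z\le0$, $z^2/(2\eta)$ for $0\le z\le\eta$, and $z-\eta/2$ for $z\ge\eta$. Then $|\rho-\sigma|\le\eta/2$, the derivative $\rho'$ is $[0,1]$-valued and $2^J$-Lipschitz, and $\rho(z)-z\rho'(z)\in[-\eta/2,0]$.

\begin{theorem}\label{thm:potential}
Let $J\ge2$. Let $F$ be a convex set of $[-1,1]$-valued functions that contains $0$ and has a potential $\Psi$ of height $V$. Then $F'=\{\sum_ia_i\,\rho\circ f_i:f_i\in F,\ \sum_i|a_i|\le1\}$ has a potential of height $CVJ\log J$.
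\end{theorem}
\begin{proof}
Let $\mu$ be a finitely supported probability measure on $F$, and let $f\sim\mu$. A \emph{chain} is a sequence $\Pa_0,\Pa_1,\dots$ of partitions of the support of $\mu$, where $\Pa_0$ is trivial and each partition refines the previous one. Write $E_j$ for expectation given $\Pa_j$, and $H$ for Shannon entropy. With $\lambda_j=\min(1,2^{J-j})$, define
$$\Gamma(\mu)=\min_{\text{chains}}\ \sum_{j\ge0}\lambda_j\Big(4^{-j}H(\Pa_j)+E\,\Psi(E_jf)\Big).$$
The minimum is attained, because the chains form a compact set in the product topology and the series converges uniformly. The chain of trivial partitions shows that $0\le\Gamma(\mu)\le(J+2)V$.

Suppose $\mu=\frac12(\mu_++\mu_-)$. Let $\epsilon$ be a uniform sign and draw $f$ from $\mu_\epsilon$. Fix $x$ and put $z=f(x)$. We will prove
\begin{equation}\label{eq:goal}
\big(E[\epsilon\rho(z)]\big)^2\le C\log J\cdot\mathrm{gap},\qquad\mathrm{gap}=\Gamma(\mu)-\tfrac12\big(\Gamma(\mu_+)+\Gamma(\mu_-)\big).
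\end{equation}
Fix a chain that is optimal for $\mu$.

\emph{Step 1: $z$ is concentrated in each cell.} Let $j\ge1$, let $A$ be a cell of $\Pa_j$, and let $B\subset A$ have conditional probability $q>0$ in $A$. Refine every $\Pa_i$ with $i\ge j$ by the set $B$. Each entropy grows by
$$H(1_B\mid\Pa_i)\le H(1_B\mid\Pa_j)\le\mu(A)\,q\log(e/q).$$
By (\ref{eq:jensen}) no term $E\Psi(E_if)$ grows, and the term with $i=j$ falls by at least $\mu(A)\,q\,(E[z\mid B]-E[z\mid A])^2$. Since $\sum_{i\ge j}\lambda_i4^{-i}\le\frac43\lambda_j4^{-j}$, optimality implies
$$\big(E[z\mid B]-E[z\mid A]\big)^2\le\tfrac43\,4^{-j}\log(e/q).$$
Taking $B=A\cap\{\pm(z-E_jz)\ge\tau\}$ with $\tau>0$ gives $q\le\exp(1-\frac34\cdot4^j\tau^2)$. Hence $\|z-E_jz\|_{L^p}\le C\sqrt p\,2^{-j}$ for $p\ge2$. This also holds for $j=0$, as $|z|\le1$.

Let $z_j$ be the value at $x$ of a fresh sample from $\mu$ conditioned on the cell of $\Pa_j$ that contains $f$. The triangle inequality gives
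\begin{equation}\label{eq:conc}
\|z-z_j\|_{L^p}\le C\sqrt p\,2^{-j}\qquad(j\ge0,\ p\ge2).
\end{equation}

\emph{Step 2: a lower bound on the gap.} Our chain restricts to a chain for each of $\mu_+$ and $\mu_-$. Therefore, with $I$ denoting mutual information,
$$\mathrm{gap}\ge\sum_{j\ge0}\lambda_j\Big(4^{-j}I(\epsilon;\Pa_j)+E\Psi(E_jf)-E\Psi\big(E[f\mid\Pa_j,\epsilon]\big)\Big).$$
Put $e_j=E_j\epsilon$ and $c_j=E_j[\epsilon(z-E_jz)]$. Pinsker's inequality gives $I(\epsilon;\Pa_j)\ge\frac12Ee_j^2$. By (\ref{eq:jensen}), applied in each cell, the difference of the $\Psi$ terms is at least $E(E[z\mid\Pa_j,\epsilon]-E_jz)^2$. This is at least $Ec_j^2$ by Cauchy--Schwarz. Thus
\begin{equation}\label{eq:gap}
2\,\mathrm{gap}\ge\sum_{j\ge0}\lambda_j\big(4^{-j}Ee_j^2+Ec_j^2\big).
\end{equation}

\emph{Step 3: telescoping tangent lines.} Average the tangent lines of $\rho$ over a cell:
$$s_j=E_j\rho'(z),\qquad b_j=E_j[\rho(z)-z\rho'(z)],\qquad A_j=b_j+s_jz.$$
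Equivalently, $s_j=E[\rho'(z_j)\mid f]$ and $A_j=E[\rho(z_j)+\rho'(z_j)(z-z_j)\mid f]$. Since $\rho'$ is $2^J$-Lipschitz, (\ref{eq:conc}) with $p=4$ yields
\begin{equation}\label{eq:smooth}
\|\rho(z)-A_j\|_{L^2}\le C\,2^J4^{-j},\qquad\|\rho'(z)-s_j\|_{L^2}\le C\,2^{J-j}.
\end{equation}
In particular $A_j\to\rho(z)$ in $L^2$.

Let $D_j=A_j-A_{j-1}$ and $\Delta_j=s_j-s_{j-1}$. Then $D_j=E_jD_j+\Delta_j(z-E_jz)$. Also $E[\epsilon A_0]=s_0c_0$, because $E\epsilon=0$. Hence
$$E[\epsilon\rho(z)]=s_0c_0+\sum_{j\ge1}\big(E[e_jD_j]+E[c_j\Delta_j]\big).$$
By Cauchy--Schwarz and (\ref{eq:gap}), the claim (\ref{eq:goal}) follows once we show
\begin{equation}\label{eq:sum}
\sum_{j\ge1}\lambda_j^{-1}\big(4^jED_j^2+E\Delta_j^2\big)\le C\log J.
\end{equation}

For $j>J$ the $j$-th term is at most $C2^{J-j}$ by (\ref{eq:smooth}), so these terms sum to a constant. For $j\le J$ we have $\lambda_j=1$. The sequence $s_j$ is a martingale in $[0,1]$, so $\sum_jE\Delta_j^2\le1$. Moreover $D_j^2\le\eta^2/2+2\Delta_j^2z^2$, and $\sum_{j\le J}4^j\eta^2\le2$. It remains to bound $\sum_{j\le J}4^jE[\Delta_j^2z^2]$.

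We have $\Delta_j^2\le P\big(\rho'(z_j)\ne\rho'(z_{j-1})\mid f\big)$. When these derivatives differ, the segment between $z_j$ and $z_{j-1}$ meets $[0,\eta]$, and so
$$|z|\le Y_j:=\eta+|z-z_j|+|z-z_{j-1}|.$$
Take $p=2+\log J$. By (\ref{eq:conc}) there is $\tau=C\sqrt p$ such that $\|Y_j\|_{L^p}\le\tau2^{-j}/e$ for all $j\le J$. Splitting according to whether $|z|\le\tau2^{-j}$, we obtain
$$E[\Delta_j^2z^2]\le\tau^24^{-j}E\Delta_j^2+E\big[Y_j^2\,1[Y_j>\tau2^{-j}]\big]\le\tau^24^{-j}\big(E\Delta_j^2+e^{-p}\big).$$
The remaining sum is therefore at most $2\tau^2\le C\log J$. This proves (\ref{eq:sum}) and (\ref{eq:goal}).

\emph{Step 4: from measures to functions.} On the convex hull $G$ of $\{\rho\circ f:f\in F\}$ define
$$\Psi_G(g)=C\log J\cdot\sup\{\Gamma(\mu):E_\mu[\rho\circ f]=g\},$$
with the constant of (\ref{eq:goal}). If $\mu_\pm$ represent $g_\pm$, then $\mu$ represents their midpoint and $E[\epsilon\rho(z)]=(g_+(x)-g_-(x))/2$. So $\Psi_G$ is a potential of height $CVJ\log J$. Since $0\in G$, we have $F'\subset G-G$. Finally, because $(a-b)^2\le2a^2+2b^2$, the map $h\mapsto2\sup\{\Psi_G(g)+\Psi_G(g'):h=g-g'\}$ is a potential on $F'$.
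\end{proof}

\begin{corollary}\label{cor:upper}
For all $k,d\ge1$,
$$\Reg_T(\N_k(d))\le\sqrt{T\log(2d)}\,\big(C\log T\log\log T\big)^{k/2}.$$
Consequently, for fixed $k\ge1$ and $a>0$, uniformly over $T^a\le d\le2^{\sqrt T}$ as $T\to\infty$,
$$\Reg_T(\N_k(d))=\sqrt{T\log d}\,(\log T)^{k/2+o(1)}.$$
\end{corollary}
\begin{proof}
For $h\in\N_0(d)$, let $\Psi(h)$ be twice the largest entropy of a distribution with mean $h$ on the $2d$ signed coordinate functions. In the notation of the last proof, the midpoint gap of the entropy is $I(\epsilon;f)\ge\frac12(E[\epsilon f(x)])^2$. So $\Psi$ is a potential of height $2\log(2d)$.

Let $J=\lceil\log_2T\rceil$, and let $F$ be the class $\N_k(d)$ with $\rho$ in place of $\sigma$. By $k$ applications of Theorem \ref{thm:potential}, it has a potential $\Psi$ of height $V=2\log(2d)(CJ\log J)^k$. Replacing $\sigma$ by $\rho$ changes the output of a network by at most $k\eta/2$, and so changes its total loss by at most $k/2$.

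The learner follows the regularized leader. Let $\beta=\sqrt{T/V}$, and put
$$U_t(f)=\beta\Psi(f)-\sum_{s<t}\alpha_sf(x_s),\qquad M_t=\sup_{f\in F}U_t(f).$$
Choose $f_t$ with $U_t(f_t)\ge M_t-1/(2\beta)$, and predict $\hat y_t=f_t(x_t)$. For $f\in F$ write $\Delta=f(x_t)-\hat y_t$. By (\ref{eq:pot}), $M_t\ge\frac12(U_t(f)+U_t(f_t))+\beta\Delta^2/4$. Hence
$$U_{t+1}(f)\le M_t+\frac1{2\beta}-\frac{\beta\Delta^2}2+|\Delta|-\alpha_t\hat y_t\le M_t+\frac1\beta-\alpha_t\hat y_t.$$
Take the supremum over $f$ and sum over $t$. Since $M_1\le\beta V$ and $\Psi\ge0$, every $f\in F$ satisfies $\sum_t\alpha_t(\hat y_t-f(x_t))\le\beta V+T/\beta=2\sqrt{TV}$. With (\ref{eq:lin}) this proves the upper bound.

The matching lower bound is Corollary \ref{cor:lower} with $J=\lfloor\min\{1/(2k),a/(8k^2)\}\log_2T\rfloor$.
\end{proof}

\section{Frobenius norms}
\label{sec:frob}

The networks of Section \ref{sec:lower} have many branches, each with its own weight budget. A Frobenius bound makes the neurons of a layer share one budget. We show that this removes the dependence on depth.

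Let $\F$ consist of the real-valued functions $W^D\sigma(W^{D-1}\cdots\sigma(W^1x))$ on the unit ball of $\mathbb R^d$, of any depth $D$ and any widths, with $\prod_\ell\|W^\ell\|_F\le1$. By homogeneity we may assume that $\|W^\ell\|_F\le1$ for every $\ell$. Write $\phi^0(x)=x$, $z^\ell=W^\ell\phi^{\ell-1}$ and $\phi^\ell=\sigma(z^\ell)$. We continue each network $f$ beyond its output with the $1\times1$ matrices $W^\ell=1$, so that $\phi^\ell=\sigma\circ f$ for $\ell\ge D$. Every layer is $1$-Lipschitz, and $\|\phi^\ell(x)\|\le1$.

We approximate these networks by a finite random network that resembles the construction in \cite{HJ15}. Fix integers $L,J\ge1$, let $\theta(z)=\min(\sigma(z),2)$, and put $\Phi_0(x)=x$. The neurons of layer $\ell$ are drawn from the Gaussian process with covariance $\ip{\Phi_{\ell-1}(x),\Phi_{\ell-1}(x')}$. We realize a draw as $u=\ip{\xi,\Phi_{\ell-1}(\cdot)}$, where $\xi$ is a fresh standard Gaussian vector.

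For each level $j=1,\dots,J$ the layer has $n_j=4^{J-j}$ units. A unit of level $j$ takes two draws $u,u'$ and computes
$$\psi(x)=\theta\big(2^{-j}u(x)\big)-\theta\big(2^{1-j}u'(x)\big),$$
where the second term is omitted when $j=1$. The vector $\Phi_\ell(x)$ has one coordinate $\psi(x)/(2\sqrt{Jn_j})$ for each unit, so that $\|\Phi_\ell(x)\|\le1$. One further draw $u$ gives the layer a readout $v_\ell=2^{-J}u$. This random network depends neither on the data nor on the target.

\begin{theorem}\label{thm:gp}
Fix a network in $\F$, inputs $x_1,\dots,x_T$, and vectors $a_1,\dots,a_L$ of norm at most one. Let $q=\log(2LT)$. With probability at least $\frac14\exp(-12LJ^34^J)$,
$$|v_\ell(x_t)-\ip{a_\ell,z^\ell(x_t)}|\le30Lq\sqrt J\,2^{-J}\qquad\text{for all }\ell\le L,\ t\le T.$$
\end{theorem}
\begin{proof}
Let $P$ be the law of the Gaussian vectors $\xi$. We construct a law $Q$ with $\KL(Q\|P)\le6LJ^34^J$ under which the stated event $\mathcal E$ has probability at least $1/2$. This suffices, since $\KL(Q\|P)\ge Q(\mathcal E)\log(1/P(\mathcal E))-\log2$.

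For neuron $i$ in layer $\ell$ of the target, let $w_i$ be its row in $W^\ell$ and $w'_i$ its column in $W^{\ell+1}$. Choose a probability vector $p$ on this layer with $2p_i\ge\|w_i\|^2+\|w'_i\|^2$. Neurons with $p_i=0$ have no connections and may be ignored. Assign to each unit of layer $\ell$ an independent index $i\sim p$.

Let $A_0=I$. Let $A_\ell$ be the matrix whose column for a unit of level $j$ and index $i$ is $2\sqrt{J/(n_jp_i)}$ times the $i$-th basis vector. Then $E[A_\ell A_\ell^\top]\preceq4J^2I$. Put $\hat z^\ell=W^\ell A_{\ell-1}\Phi_{\ell-1}$, so that $\hat z^1=z^1$.

Given the indices, shift the two Gaussian vectors of each unit by $2^jA_{\ell-1}^\top w_i/\sqrt{p_i}$ and by $2^{j-1}A_{\ell-1}^\top w_i/\sqrt{p_i}$. Shift the vector of the readout by $2^JA_{\ell-1}^\top(W^\ell)^\top a_\ell$. In terms of centered draws, the units and readouts become
$$\psi=\theta\Big(\frac{\hat z^\ell_i}{\sqrt{p_i}}+2^{-j}u\Big)-\theta\Big(\frac{\hat z^\ell_i}{\sqrt{p_i}}+2^{1-j}u'\Big),\qquad v_\ell=\ip{a_\ell,\hat z^\ell}+2^{-J}u,$$
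again without the second term of $\psi$ when $j=1$. Let $Q$ be the shifted law, averaged over the indices.

By convexity, $\KL(Q\|P)$ is at most half the expected sum of the squared shifts. The index $i$ is independent of $A_{\ell-1}$, and $E[\|w_i\|^2/p_i]\le1$. Therefore
$$\KL(Q\|P)\le L\Big(\sum_jn_j\cdot4J^2\,4^j+2J^2\,4^J\Big)\le6LJ^34^J.$$

To bound the error, fix $x$ and condition on the layers below $\ell$. Each centered value $u(x)$ is Gaussian with the same variance, which is at most one. The vector $\hat z^{\ell+1}(x)$ is a sum of independent terms $Y=w'_i\psi(x)/(n_j\sqrt{p_i})$, one for each unit. Its mean telescopes over the levels to $W^{\ell+1}\bar\phi$, where
$$\bar\phi_i=\sqrt{p_i}\,E_u\,\theta\big(\hat z^\ell_i/\sqrt{p_i}+2^{-J}u(x)\big).$$
Since $|z^\ell_i|\le\|w_i\|\le\sqrt{2p_i}$, we have $\phi^\ell_i=\sqrt{p_i}\,\theta(z^\ell_i/\sqrt{p_i})$. As $\theta$ is $1$-Lipschitz, $\|\bar\phi-\phi^\ell\|\le\|\hat z^\ell-z^\ell\|+2^{-J}$.

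Next, $|\psi|\le2^{-j}(|u|+2|u'|)$ for $j\ge2$, and $|\psi|\le2$ for $j=1$. Since $q\ge2$ and $\|w'_i\|\le\sqrt{2p_i}$, both cases give $\|Y\|_{L^q}\le3\sqrt{2q}\,2^{-j}/n_j$. Symmetrization and the inequalities of Khintchine and Minkowski yield
$$\Big\|\sum(Y-EY)\Big\|_{L^q}\le2\sqrt q\,\Big(\sum\|Y\|_{L^q}^2\Big)^{1/2}\le9q\sqrt J\,2^{-J}.$$

Removing the conditioning, $\|\hat z^\ell(x)-z^\ell(x)\|_{L^q}$ grows by at most $10q\sqrt J\,2^{-J}$ per layer. Including its own noise, each readout has $L^q$ error at most $10Lq\sqrt J\,2^{-J}$. By Markov's inequality, its error exceeds three times this amount with probability at most $e^{-q}=1/(2LT)$. A union bound over $\ell$ and $t$ gives $Q(\mathcal E)\ge1/2$.
\end{proof}

The cost in Theorem \ref{thm:gp} is polynomial in the number $L$ of layers that we read. We next show that $O(\log T)$ layers suffice, however deep the target is. A matrix of Frobenius norm at most one can nearly preserve only one direction. The early layers therefore squeeze the inputs into a few small clusters, and the later layers can be replaced by a table.

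\begin{theorem}\label{thm:prior}
For $1\le r\le\lceil\log_5T\rceil$ there is a distribution $\Pi_r$ over functions, depending only on $d$, $r$ and $T$, such that for all $f\in\F$ and all inputs $x_1,\dots,x_T$,
$$\Pi_r\Big\{g:\max_t|g(x_t)-f(x_t)|\le6\cdot5^{-r}\Big\}\ge\exp\big(-C\,25^r\log^9T\big).$$
\end{theorem}
\begin{proof}
Since $f=\sigma\circ f-\sigma\circ(-f)$, it suffices to approximate $\sigma\circ f$ within $3\cdot5^{-r}$ and to take the difference of two independent draws.

Let $L=500r$, and divide the first $L$ layers of the target into $r$ blocks of $500$. Put $d_m(x,x')=\|\phi^{500m}(x)-\phi^{500m}(x')\|$. We attach a scalar function $\pi_m$ to block $m$. If some $W^\ell$ in the block has second singular value at most $1/10$ (as it does when its rank is at most one), pick one such layer. Let $a_\ell$ be its top left singular vector, and put $\pi_m=\ip{a_\ell,z^\ell}$. Otherwise every matrix in the block has squared spectral norm at most $0.99$. The block is then Lipschitz with constant $0.99^{250}<1/10$, and we put $\pi_m=0$. All the other vectors $a_\ell$ are zero. In both cases,
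$$|\pi_m(x)-\pi_m(x')|\le d_{m-1}(x,x'),\qquad d_m(x,x')\le|\pi_m(x)-\pi_m(x')|+\tfrac1{10}d_{m-1}(x,x').$$

Let $h_m=5^{-m}/2$. For integers $c_1,\dots,c_m$ define the cell
$$X(c_1,\dots,c_m)=\{x:\|x\|\le1,\ |\pi_i(x)-c_ih_i|\le h_i\text{ for all }i\le m\}.$$
Starting from $d_0\le2$, the second inequality shows by induction that $d_m\le2\cdot5^{-m}$ on each such cell. By the first inequality, on a cell of order $m-1$ the values of $\pi_m$ lie in an interval of length $20h_m$. At most $23$ choices of $c_m$ therefore give a nonempty subcell. So there are at most $23^r$ nonempty cells of order $r$. On each of them $\sigma\circ f$ varies by at most $2\cdot5^{-r}$, because it is a $1$-Lipschitz function of $\phi^L$.

Let $B=60000Lq\,5^r$ with $q=\log(2LT)$, and let $J$ be the least positive integer with $2^J\ge B\sqrt J$. Then $L,q,J=O(\log T)$ and $4^J\le4B^2J$, so $LJ^34^J\le C\,25^r\log^9T$.

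Draw the random network with parameters $L$ and $J$. Let $\hat\pi_m$ be the sum of its readouts in block $m$, and let $c_m(x)$ be an integer nearest to $\hat\pi_m(x)/h_m$. Independently, draw a table of independent uniform $[0,1]$ variables indexed by $\mathbb Z^r$. Let $g(x)$ be its entry at $(c_1(x),\dots,c_r(x))$.

On the event of Theorem \ref{thm:gp}, $|\hat\pi_m(x_t)-\pi_m(x_t)|\le500\cdot5^{-r}/2000\le h_m/2$. Hence $x_t$ belongs to the cell $X(c_1(x_t),\dots,c_r(x_t))$. Fix one point in each nonempty cell of order $r$. With probability at least $(5^{-r})^{23^r}$, the entry of every such cell is within $5^{-r}$ of $\sigma\circ f$ at its point. The two events are independent, and together they give error at most $3\cdot5^{-r}$ at every $x_t$.
\end{proof}

\begin{corollary}\label{cor:frob}
In every dimension, $\Reg_T(\F)\le C\sqrt T\log^6T$. If $d\ge T$, then $\Reg_T(\F)\ge C^{-1}\sqrt{T\log T}$.
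\end{corollary}
\begin{proof}
Let $R=\lceil\log_5T\rceil$, and let $\Pi_0$ be the point mass at the zero function. Write $\Lambda_r=C\,25^r\log^9T$ for the exponent in Theorem \ref{thm:prior}, and put $b_r=36\cdot5^{-r}$. At scale $r=1,\dots,R$, an expert is a pair $(g,g')$ with prior $\Pi_r\otimes\Pi_{r-1}$. Its advice $e(x)$ is $g(x)-g'(x)$, clipped to $[-b_r,b_r]$.

Let $P_{r,t}$ have density proportional to $\exp(-\eta_r\sum_{s<t}\alpha_se(x_s))$ with respect to this prior, where $\eta_r=(2/b_r)\sqrt{\Lambda_r/T}$. The learner predicts $\hat y_t=\sum_rE_{P_{r,t}}e(x_t)$. The exponential weights inequality \cite{CBL06} states that, on every sequence and for every distribution $Q$ over experts,
$$\sum_t\alpha_t\big(E_{P_{r,t}}e(x_t)-E_Qe(x_t)\big)\le\frac{\KL(Q\|\Pi_r\otimes\Pi_{r-1})}{\eta_r}+\frac{\eta_rb_r^2T}2.$$

Given $f$ and the realized inputs, let $Q_r$ be $\Pi_r$ conditioned on the event of Theorem \ref{thm:prior}, and let $Q_0=\Pi_0$. For $Q=Q_r\otimes Q_{r-1}$ the divergence is at most $2\Lambda_r$, so the right side is at most $2b_r\sqrt{T\Lambda_r}$. Under this $Q$ the clipping is inactive at every $x_t$. The terms $E_Qe(x_t)$ therefore telescope over $r$ to $E_{Q_R}g(x_t)$, which is within $6/T$ of $f(x_t)$. By (\ref{eq:lin}), the regret is at most $6+\sum_r2b_r\sqrt{T\Lambda_r}\le C\sqrt T\log^6T$.

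For the lower bound, let $\|w\|\le1$. The network whose first matrix has rows $\pm w/\sqrt2$, and whose second matrix is $(1,1)/\sqrt2$, belongs to $\F$ and computes $\frac12|\ip{w,x}|$. Apply Theorem \ref{thm:one} with $J=\lfloor\log_2T\rfloor-1$.
\end{proof}

\section{Related work}

Sequential Rademacher complexity was developed in \cite{RST15a,RST15b}, and the bound for neural networks in \cite{RST15a} is the result closest to ours. For the ReLU we lower its exponent of $\log T$ per layer from $3/2$ to $1/2+o(1)$, and we show that $1/2$ is optimal. Block, Dagan and Rakhlin \cite{BDR21} obtain contraction without logarithms under a condition on the growth of the sequential fat-shattering dimension. Theorem \ref{thm:one} shows that some condition is needed. It is classical that independent sums and martingales can behave differently in a Banach space \cite{James78}. Corollary \ref{cor:lower} exhibits a polynomial gap of this kind for standard networks. Mistake bounds for networks with sign activations, under margin assumptions on hidden neurons, are studied in \cite{DMM25}.

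For independent examples, width-free bounds under Frobenius constraints appear in \cite{NTS15,GRS18,Sellke24}, and for general Lipschitz activations in \cite{MS23,Recent26}. These works concern a fixed sample, whereas our inputs are chosen adaptively. The observation that a deep Frobenius-bounded network either has a layer of nearly rank one or is nearly constant is due to \cite{GRS18}. We apply it repeatedly to blocks of constant length and count the resulting cells. The counting resembles the squeezing arguments that bound the dimension of an attractor \cite{Temam97}.

Hazan and Jaakkola \cite{HJ15} introduced deep layers that resemble ours, extending the kernels of \cite{Williams97,Cho09}. They fix the Gaussian process and learn the output layer, so their guarantees concern a single kernel space. Our learners compete with networks in which every layer is free. Shifting Gaussian weights at a cost in relative entropy is familiar from PAC-Bayes analysis \cite{NBS18}. The differences across noise levels in our units follow multilevel Monte Carlo \cite{Giles08}, and Daniely and Granot \cite{DG24} use a similar telescoping estimator for one hidden layer. In our construction all neurons share the features of the previous layer, which keeps the cost polynomial in depth.

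The connection between martingale inequalities and uniform convexity is due to Pisier \cite{Pisier75}, and \cite{SST11} developed it for online learning. Theorem \ref{thm:potential} carries such a regularizer through a non-linearity. Its trade-off between entropy and residual variation is of rate-distortion type, and is related to the measure decompositions of \cite{Eldan20}. Chaining of exponential weights is due to \cite{CBL99}, and our priors play the role of the fractional covers of \cite{BDR21}.

\section{Discussion}

With independent examples, $\ell_1$ bounds and Frobenius bounds both make depth cheap. Against an adversary they behave differently. Under $\ell_1$ bounds each hidden layer multiplies the regret by about $\sqrt{\log T}$, while under Frobenius bounds the total loss is polylogarithmic at every depth. These are statements about minimax regret, and we do not claim that the learners are computationally efficient.

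Some quantitative gaps remain. At fixed depth, our bounds for $\ell_1$ networks differ by a factor of order $(\log\log T)^{k/2}$. At logarithmic depth we know that the exponent of $T$ exceeds $1/2$, but we do not know its value. For Frobenius networks the power of $\log T$ lies between $1/2$ and $6$. It would be interesting to know whether one hidden layer is already the hardest case there.

\end{document}
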